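# The Optimal Lipschitz Constant of Node-Variant Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-variant graph filters (NVGFs) are linear operators that can replace the activation functions of a graph neural network. Gama, Anderson and Sojoudi showed that, when the frequency responses are $C$-Lipschitz, a perturbation of size $\varepsilon$ of a graph with $N$ nodes changes an NVGF by at most $\varepsilon C\sqrt N(1+8N)+O(\varepsilon^2)$. This paper determines the optimal form of that estimate. Consider a filter of order $K$ whose responses are $C$-Lipschitz on the eigenvalues of the two graphs, and let $n=\min\{N,K\}$. The best possible bound is $\varepsilon C\big(\frac1\pi\sqrt n\log n+O(\sqrt n)\big)$, with no second-order term. When the responses are Lipschitz on a whole frequency band, the leading constant remains $1/\pi$, but $\log n$ is replaced by $\log\min\{n,1+\log(K/n)\}$. The main tool is a determinant inequality for divided differences of vector-valued Lipschitz functions.

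## 1 Introduction

Graph neural networks (GNNs) process graph signals by alternating graph filters and activation functions. The graph met at deployment is seldom the one used in training, so it matters how much the output can change when the graph does. Frequency analysis addresses this question by relating the change to the Lipschitz constant of the frequency responses [2].

Node-variant graph filters (NVGFs) [3] give each node its own frequency response. Gama, Anderson and Sojoudi [1] proposed them as linear substitutes for activation functions, because they move energy between frequencies. Their main theorem [1, Theorem 3] states that, for $C$-Lipschitz responses and $\|\hat S-S\|\le\varepsilon$,

$$\big\|\big(H^{\rm nv}(\hat S)-H^{\rm nv}(S)\big)x\big\|\le\varepsilon C\sqrt N(1+8N)\|x\|+O(\varepsilon^2).\tag{1}$$

The constant in (1) grows like $N^{3/2}$ whatever the filter order $K$, and the remainder is not controlled by $C$. With $n=\min\{N,K\}$, this paper proves the following.

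**(C1)** If the responses are $C$-Lipschitz on the eigenvalues of the two graphs, the factor $\sqrt N(1+8N)$ can be replaced by $\frac1\pi\sqrt n\log n+O(\sqrt n)$ and the remainder can be removed.

**(C2)** This factor is optimal for all $N$ and $K$, including the constant $1/\pi$, even among graph Laplacians.

**(C3)** The same upper bound holds to first order under the hypotheses used in [1]. There it has the optimal order for all $N,K$, and the optimal leading constant when $K\ge2N-1$.

**(C4)** If the responses are Lipschitz on a whole band containing the eigenvalues, the optimal factor is $(\frac1\pi+o(1))\sqrt n\log L$ as $L=\min\{n,1+\log(K/n)\}\to\infty$.

Thus the sensitivity of an NVGF of fixed order does not grow with the graph, even when its responses are controlled only at the graph frequencies. The proofs are in the appendices.

**Related work.** The proof of (1) adapts the first-order analysis of convolutional filters in [2]. Gao, Prorok and Isufi [4, Theorem 2] later treated a class of filters containing NVGFs, under relative perturbations and with integral Lipschitz responses. Their constant depends on an eigenvector misalignment and is again of order $N^{3/2}$ in the worst case.

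The closest result comes from operator theory. Aleksandrov and Peller [5, Section 11] proved that $\|f(\hat S)-f(S)\|\le c(1+\log N)\|f\|_{\rm Lip}\|\hat S-S\|$ for a single function $f$. Applied row by row, this already gives a factor $O(\sqrt N\log N)$ for NVGFs, and no novelty is claimed for that bound. The new points are the replacement of $N$ by $\min\{N,K\}$ under a hypothesis on the eigenvalues alone, the exact leading constant, the matching lower bounds, and the growth law in (C4).

Several ideas are borrowed. The divided-difference representation is that of Birman and Solomyak [6]. Estimating its singular values by partitioning the line and discarding a low-rank part follows Nazarov and Peller [7]. The decomposition used here combines the interaction lists of [8] with a random dyadic grid as in [9]. The constant $1/\pi$ is familiar from triangular truncation [10] and from Hardy operators on trees [11]. Pairing geometrically spaced eigenvalues with a Hilbert matrix is a classical source of lower bounds [12], and a double logarithm of the same origin occurs in [5] for the absolute value.

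## 2 Node-Variant Graph Filters and Perturbations

An undirected weighted graph with $N$ nodes is described by a real symmetric matrix $S$, such as its adjacency matrix or its Laplacian. As in [1], any symmetric matrix that respects the edges is allowed. An NVGF of order $K\ge1$ with taps $h^{(0)},\dots,h^{(K)}\in\mathbb R^N$ is

$$H^{\rm nv}(S)=\sum_{k=0}^K\operatorname{diag}(h^{(k)})S^k.$$

The frequency response at node $t$ is $h_t(\lambda)=\sum_k[h^{(k)}]_t\lambda^k$. Row $t$ of $H^{\rm nv}(S)$ equals row $t$ of $h_t(S)$.

Let $\hat S$ describe a second graph on the same nodes, and put $\Delta=H^{\rm nv}(\hat S)-H^{\rm nv}(S)$. Write $S=V\operatorname{diag}(\beta)V^{\mathsf T}$ and $\hat S=\hat V\operatorname{diag}(\alpha)\hat V^{\mathsf T}$ with $V,\hat V$ orthogonal, and let $\Sigma=\{\alpha_i\}\cup\{\beta_j\}$. Eigenvalues may be repeated. We consider three ways of requiring the responses to be Lipschitz.

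- **(H1)** Every $h_t$ is $C$-Lipschitz on the finite set $\Sigma$.
- **(H2)** Every $h_t$ is $C$-Lipschitz on $\{\beta_j\}$, and $|h_t'(\beta_j)|\le C$ for all $j$.
- **(H3)** $\Sigma\subset[-1,1]$, and every $h_t$ is $C$-Lipschitz on $[-1,1]$.

Hypothesis (H2) is the one used in [1]. The derivative bound appears only in the proof there, but it is needed. For example, let $S$ have simple eigenvalues, let every $h_t$ be its characteristic polynomial, and let $\hat S=S+\varepsilon I$. The responses vanish on $\{\beta_j\}$, yet $\Delta$ has order $\varepsilon$.

Throughout, $n=\min\{N,K\}$ and logarithms are natural. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the trace norm $\|\cdot\|_*$. Singular values $s_1\ge s_2\ge\cdots$ are padded with zeros. For a vector $v$, the vector $v_U$ is obtained by setting the entries outside $U$ to zero. The letter $A$ denotes a sufficiently large absolute constant. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute, except in second-order Taylor remainders.

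## 3 Frequency Analysis

The effect of a perturbation is captured by one matrix of divided differences. For unit vectors $x,y$, define

$$\xi=V^{\mathsf T}x,\qquad P(\lambda)=\hat V^{\mathsf T}\big(y_th_t(\lambda)\big)_{t=1}^N,\qquad X_{ij}=\xi_j\,\frac{P_i(\alpha_i)-P_i(\beta_j)}{\alpha_i-\beta_j},\tag{2}$$

with $X_{ij}=0$ when $\alpha_i=\beta_j$.

**Proposition 1 (Spectral form of the perturbation).** *It holds that $y^{\mathsf T}\Delta x=\langle X,\hat V^{\mathsf T}(\hat S-S)V\rangle$ in the Frobenius inner product. If all the $h_t$ are $C$-Lipschitz on a set, then so is the curve $P$, in the Euclidean norm.*

It therefore suffices to bound a trace norm. Each row of $X$ involves a different function $P_i$, but these functions together form a single Lipschitz curve. A row-by-row estimate loses this information. To retain it, we use

$$\Phi_X(\tau)=\log\det\big(I+\tau^{-2}X^{\mathsf T}X\big),\qquad \|X\|_*=\frac1\pi\int_0^\infty\Phi_X(\tau)\,d\tau.\tag{3}$$

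The second formula follows from $\int_0^\infty\log(1+s^2/\tau^2)\,d\tau=\pi s$.

**Proposition 2 (Determinant inequality).** *Let $\alpha,\beta,\xi\in\mathbb R^N$ with $\|\xi\|=1$. Let $P:\mathbb R\to\mathbb R^N$ be a polynomial of degree at most $K$ that is $1$-Lipschitz on $\{\alpha_i\}\cup\{\beta_j\}$. Then the matrix $X$ in (2) satisfies $\|X\|_F^2\le n$ and*

$$\Phi_X\Big(\frac p{\sqrt n}\Big)\le\frac np\big(1+Ap^{-1/5}\big)\qquad\text{for }1\le p\le n.\tag{4}$$

The main term in (4) has coefficient one. Inserted in (3), it produces $\frac1\pi\sqrt n\log n$, which turns out to be the exact leading term.

**Theorem 3 (Optimal Lipschitz constant of the NVGF).** *Let $\Gamma(N,K)$ be the smallest number such that (H1) and $\|\hat S-S\|\le\varepsilon$ always imply*

$$\big\|\big(H^{\rm nv}(\hat S)-H^{\rm nv}(S)\big)x\big\|\le\varepsilon C\,\Gamma(N,K)\,\|x\|.\tag{5}$$

*Then, for all $N,K\ge1$, it holds that $\Gamma(N,K)\le N$ and*

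$$\Big|\,\Gamma(N,K)-\frac1\pi\sqrt n\log n\,\Big|\le A\sqrt n.\tag{6}$$

*The lower bound persists when $S,\hat S$ are restricted to Laplacians of graphs with nonnegative weights and $\varepsilon$ is arbitrarily small.*

Theorem 3 holds for perturbations of every size. It requires no eigenvalue gap, no bound on the taps, and no control of the responses between eigenvalues. Its proof also applies in the exact setting of (1).

**Corollary 4 (First-order constant).** *Let $\Gamma_1(N,K)$ be the smallest number that can replace $\sqrt N(1+8N)$ in (1) under (H2), with a remainder that may depend on $S$, $x$ and the taps. Put $n'=\min\{N,\lfloor(K+1)/2\rfloor\}$. Then $\Gamma_1(N,K)\le N$ and*

$$\frac1\pi\sqrt{n'}\log n'-A\sqrt{n'}\le\Gamma_1(N,K)\le\frac1\pi\sqrt n\log n+A\sqrt n.$$

The explicit bound $N$ improves (1) for every graph size. The two leading terms coincide when $K\ge2N-1$. Otherwise their ratio is asymptotically at most $\sqrt2$, and we do not close that gap.

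## 4 Controlling the Responses on a Band

The filters that give the lower bound in Theorem 3 are unconstrained between eigenvalues. A designer who does not know the graph in advance may prefer to impose (H3). The next result measures what this gains.

**Theorem 5 (Responses that are Lipschitz on a band).** *Let $\Gamma_{\rm b}(N,K)$ be the smallest constant in (5) under (H3), and let $L=\min\{n,1+\log(K/n)\}$. Then*

$$\Gamma_{\rm b}(N,K)\le\sqrt n\Big(\frac1\pi\log L+A\Big),$$

*and, whenever $L\ge16$,*

$$\Gamma_{\rm b}(N,K)\ge\sqrt n\Big(\frac1\pi\log L-\frac1\pi\log\log\log L-A\Big).$$

For example, filters of order $K=N^2$ have optimal constant $(\frac1\pi+o(1))\sqrt N\log\log N$. Under (H3), the value $(\frac1\pi+o(1))\sqrt N\log N$ is reached only when $\log K\ge N^{1-o(1)}$. Under (H1), it is already reached at $K=N$.

## 5 Conclusion

This paper set out to find the best constant in the Lipschitz continuity theorem for NVGFs. For responses controlled on the eigenvalues of both graphs, that constant is $\frac1\pi\sqrt n\log n+O(\sqrt n)$ with $n=\min\{N,K\}$. Control on a band changes the logarithm but not its coefficient. The extremal graphs constructed here have tightly clustered eigenvalues, so a particular graph may behave much better. The leading constant in Corollary 4 for $K<2N-1$ and the second-order term in Theorem 5 are left open.

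## Appendix A. Divided Differences of Lipschitz Curves

**Proof of Proposition 1.** Put $R=\hat V^{\mathsf T}V$ and $\tilde E=\hat V^{\mathsf T}(\hat S-S)V$. Then

$$\tilde E_{ij}=(\alpha_i-\beta_j)R_{ij},\qquad\big[\hat V^{\mathsf T}(h_t(\hat S)-h_t(S))V\big]_{ij}=(h_t(\alpha_i)-h_t(\beta_j))R_{ij}.\tag{7}$$

Row $t$ of $\Delta$ is row $t$ of $h_t(\hat S)-h_t(S)$. Therefore

$$y^{\mathsf T}\Delta x=\sum_{t,i,j}y_t\hat V_{ti}\big(h_t(\alpha_i)-h_t(\beta_j)\big)R_{ij}\xi_j=\sum_{i,j}\big(P_i(\alpha_i)-P_i(\beta_j)\big)R_{ij}\xi_j=\langle X,\tilde E\rangle.$$

The second claim follows from $\|P(\lambda)-P(\mu)\|^2=\sum_ty_t^2(h_t(\lambda)-h_t(\mu))^2$. ∎

For a $1$-Lipschitz curve $F:\mathbb R\to\mathbb R^N$, define $w(\mu)\in\mathbb R^N$ by

$$w_i(\mu)=\frac{F_i(\alpha_i)-F_i(\mu)}{\alpha_i-\mu}\quad(\mu\ne\alpha_i),\qquad w_i(\alpha_i)=0.$$

If $F$ agrees with $P$ on $\Sigma$, then column $j$ of $X$ is $\xi_jw(\beta_j)$.

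**Lemma 6 (One scale).** *Suppose that $0<d\le|\alpha_i-\mu|\le4d$ for all $i\in U$. Then $\|w(\mu)_U\|\le8$. If also $|\alpha_i-\mu'|\ge d/2$ for all $i\in U$, then $\|w(\mu)_U-w(\mu')_U\|\le18|\mu-\mu'|/d$.*

**Proof.** For $i\in U$ we have $|w_i(\mu)|\le d^{-1}\int_{\mu-4d}^{\mu+4d}|F_i'|$. Minkowski's inequality and $\|F'\|\le1$ give the first bound. The second follows from the first and the identity

$$(\alpha_i-\mu')\big(w_i(\mu')-w_i(\mu)\big)=(\mu'-\mu)w_i(\mu)+F_i(\mu)-F_i(\mu').\qquad∎$$

**Proof of Proposition 2.** Let $F$ interpolate $P$ linearly between consecutive points of $\Sigma$ and be constant beyond the extreme points. Then $F$ is $1$-Lipschitz. Its increments lie in the span of the $K$ nonconstant coefficient vectors of $P$, a space of dimension at most $n$. Let $\Pi$ be the orthogonal projection onto that space, and put $\nu_i=\|\Pi e_i\|^2$. Then

$$w_i(\mu)^2\le\nu_i\ \text{ for all }\mu,\qquad\sum_i\nu_i\le n.\tag{8}$$

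In particular $\|X\|_F^2\le n$. Replacing $F(s)$ by $F(c+ds)/d$ and moving the points accordingly leaves $X$ unchanged, so we may assume $\Sigma\subset[0,1]$.

Fix $p\in[1,n]$ and put $a=p^{3/5}$. We will write $X=B+Y$, where $B$ has a tree structure and $Y$ is of lower order.

*Step 1: centers.* Give the point $\alpha_i$ the weight $\nu_i$. Scan the distinct points from left to right, accumulating their weights. Whenever the total is at least $a$, declare the current point a *center* and reset the total. Declare $0$ a center as well. The set $Z$ of centers has at most $n/a+1\le2n/a$ elements. Every interval containing no center has weight at most $a$.

*Step 2: a dyadic decomposition.* For $\omega\in[0,1)$, consider the intervals $J=\omega+2^{-l}[u,u+1)$ with integers $l\ge1$ and $u$. Let $J^+$ be the dyadic parent of $J$, and let $3J$ be the union of $J$ and its two neighbors. Define

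$$U(J)=\{i:\alpha_i\in3J^+\setminus3J\}.$$

For $\mu\in[0,1]$, the sets $U(J)$ with $J\ni\mu$ partition $\{i:\alpha_i\ne\mu\}$. Moreover,

$$|J|\le|\alpha_i-\mu|\le4|J|\qquad(\mu\in J,\ i\in U(J)).\tag{9}$$

Call $J$ *empty* if it contains no center. Call it *crowded* if some center in $J$ is within distance $8|J|$ of a center outside $J$. Call it *plain* otherwise. Let $Q$ be the number of crowded intervals. Put $\gamma_j=\operatorname{dist}(\beta_j,Z)$, and let $\kappa_j$ be the number of empty intervals $J\ni\beta_j$ with $|J|\ge\gamma_j/8$.

Choose $\omega$ uniformly at random. Two points at distance $\gamma>0$ lie in different intervals of length $2^{-l}$ with probability at most $\gamma2^l$. The expected number of lengths $2^{-l}\ge\gamma/8$ at which this happens is therefore at most $16$.

Applied to $\beta_j$ and a nearest center, this gives $\mathbb E\kappa_j\le16$; if $\gamma_j=0$, then $\kappa_j=0$. Next, every crowded $J$ contains exactly one member of some pair of consecutive centers at distance at most $8|J|$. Each pair accounts for at most two intervals of a given length, so $\mathbb EQ\le32|Z|$. By Markov's inequality, we can fix $\omega$ so that

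$$Q\le192\,n/a,\qquad\sum_j\xi_j^2\kappa_j\le48.\tag{10}$$

*Step 3: the main term.* Each index $i$ belongs to $U(J)$ for at most one plain $J$. Indeed, suppose that $i\in U(J)\cap U(J')$ for distinct plain intervals with $|J'|\le|J|$. Distinct nested intervals have disjoint sets $U$, so $J$ and $J'$ are disjoint. By (9), a center in $J$ and a center in $J'$ are within distance $8|J|$. Then $J$ is crowded, a contradiction.

For plain $J$, let $z_J$ be its leftmost center. Let $B$ be the matrix whose column $j$ is

$$\xi_j\sum_{J\ni\beta_j,\ J\text{ plain}}w(z_J)_{U(J)}.$$

Each nonzero row $i$ of $B$ equals $w_i(z_J)\,\xi_{\{j:\beta_j\in J\}}^{\mathsf T}$ for a single dyadic interval $J$. The following lemma, proved after the present proof, applies to such matrices.

**Lemma 7 (Nested supports).** *Let $B$ have rows $b_i\xi_{T_i}^{\mathsf T}$, where any two of the sets $T_i$ are nested or disjoint. Then $\Phi_B(\tau)\le\|b\|\|\xi\|/\tau$ for all $\tau>0$.*

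By Lemma 7 and (8),

$$\Phi_B(\tau)\le\sqrt n/\tau.\tag{11}$$

*Step 4: the remainder.* Let $Y=X-B$. We claim that, for every integer $m\ge1$,

$$\sum_{k\ge m}s_k(Y)^2\lesssim a+\frac n{am}.\tag{12}$$

Column $j$ of $Y$ is $\xi_j\sum_{J\ni\beta_j}g_J(\beta_j)$, where

$$g_J(\mu)=\begin{cases}w(\mu)_{U(J)}-w(z_J)_{U(J)}&\text{if }J\text{ is plain},\\ w(\mu)_{U(J)}&\text{otherwise.}\end{cases}$$

The terms in a column have disjoint supports. By Lemma 6 and (9), each $g_J$ is $(18/|J|)$-Lipschitz on $J$, and $\|g_J\|\le8$ on $J$ if $J$ is not plain.

Put $r=\lfloor Q/m\rfloor+1$. The *generation* of a crowded interval is the number of crowded intervals that contain it. Some residue class of generations modulo $r$ contains at most $Q/r<m$ intervals. Mark the intervals in that class.

If $\beta_j$ lies in a marked interval, let $J_j$ be the smallest one and $c_j$ its left endpoint. Approximate column $j$ by $\xi_j\sum_{J\supseteq J_j}g_J(c_j)$. If $\beta_j$ lies in no marked interval, approximate the column by zero. Columns with the same $J_j$ are proportional, so the approximating matrix has rank less than $m$.

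We now bound the squared error in column $j$, omitting the factor $\xi_j^2$. The intervals $J\supseteq J_j$ contribute at most $18^2\sum_J|J_j|^2/|J|^2\lesssim1$. The other intervals containing $\beta_j$ form a decreasing chain in which the empty intervals come last. They are of four kinds.

1. *Crowded intervals.* They are unmarked and have consecutive generations, so there are at most $r-1$ of them. They contribute at most $64r$.

2. *Plain intervals.* They form at most $r$ runs of consecutive scales. All intervals in a run contain the same centers, since a center in the sibling of a plain interval would make that interval crowded. Hence $z_J$ is constant along a run, and $|\beta_j-z_J|\le|J|$ throughout it. A run thus contributes at most $18^2\sum_J|\beta_j-z_J|^2/|J|^2\le18^2\cdot\frac43$.

3. *Empty intervals with $|J|\ge\gamma_j/8$.* They contribute at most $64\kappa_j$.

4. *Empty intervals with $|J|<\gamma_j/8$.* By (9), they involve only points $\alpha_i$ within distance $\gamma_j/2$ of $\beta_j$. That neighborhood contains no center, so by (8) they contribute at most $a$ in total.

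Multiply by $\xi_j^2$, sum over $j$, and use (10). The squared Frobenius error is $O(a+r)$, and (12) follows from the Eckart–Young theorem.

*Step 5: combining the two parts.* For any matrix,

$$s_k^2\le\frac2k\sum_{l\ge\lceil k/2\rceil}s_l^2.\tag{13}$$

Let $m_0=\lceil n/a^2\rceil$. By (12) and (13), $s_k(Y)^2\lesssim n/(ak^2)$ for $k<m_0$, while $\sum_{k\ge m_0}s_k(Y)^2\lesssim a$. Since $\sum_{k\ge1}\log(1+c^2/k^2)\le\pi c$ for $c\geq 0$, we obtain

$$\Phi_Y(\tau)\lesssim\frac{\sqrt{n/a}}\tau+\frac a{\tau^2}.\tag{14}$$

For $0<\eta<1$, we have $X^{\mathsf T}X\preceq B^{\mathsf T}B/(1-\eta)+Y^{\mathsf T}Y/\eta$. Also, $\det(I+G+G')\le\det(I+G)\det(I+G')$ for positive semidefinite $G,G'$. Therefore

$$\Phi_X(\tau)\le\Phi_B\big(\tau\sqrt{1-\eta}\big)+\Phi_Y\big(\tau\sqrt\eta\big).$$

Take $\tau=p/\sqrt n$ and $\eta=\frac12p^{-1/5}$. Then (11) and (14) give

$$\Phi_X(\tau)\le\frac np\left[\frac1{\sqrt{1-\eta}}+O\Big(\frac1{\sqrt{a\eta}}+\frac a{p\eta}\Big)\right]=\frac np\big(1+O(p^{-1/5})\big).\qquad∎$$

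**Proof of Lemma 7.** By rescaling $b$, assume $\tau=1$. Order the rows by increasing $|T_i|$, and put $G_i=I+\sum_{k\le i}b_k^2\xi_{T_k}\xi_{T_k}^{\mathsf T}$. Every earlier set is contained in $T_i$ or disjoint from it. Hence $G_{i-1}$ is block diagonal with respect to $T_i$ and its complement, and

$$u_i:=\xi_{T_i}^{\mathsf T}G_{i-1}^{-1}\xi_{T_i}=\xi^{\mathsf T}G_{i-1}^{-1}\xi_{T_i}\ge0.$$

The rank-one update formulas for the determinant and the inverse give

$$\frac{\det G_i}{\det G_{i-1}}=1+b_i^2u_i,\qquad\xi^{\mathsf T}G_{i-1}^{-1}\xi-\xi^{\mathsf T}G_i^{-1}\xi=\frac{b_i^2u_i^2}{1+b_i^2u_i}.$$

The second expression telescopes, so its sum over $i$ is at most $\|\xi\|^2$. Using $\log(1+v)\le v/\sqrt{1+v}$ for $v\ge0$, followed by the Cauchy–Schwarz inequality,

$$\Phi_B(1)=\sum_i\log(1+b_i^2u_i)\le\sum_i|b_i|\,\frac{|b_i|u_i}{\sqrt{1+b_i^2u_i}}\le\|b\|\|\xi\|.\qquad∎$$

## Appendix B. Upper Bounds on the Lipschitz Constant

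In this appendix we normalize $C=1$ and fix unit vectors $x,y$.

**Proof of the upper bounds in Theorem 3.** Propositions 1 and 2 give $|y^{\mathsf T}\Delta x|\le\varepsilon\|X\|_*\le\varepsilon\sqrt{Nn}\le\varepsilon N$. To prove (6), we first modify $X$ so that its rank is $O(n)$.

For $\lambda\in\Sigma$, let $D_\lambda$ have entries $P_i'(\lambda)\xi_j$ where $\alpha_i=\beta_j=\lambda$, and zeros elsewhere. It has rank at most one, and $\langle D_\lambda,\tilde E\rangle=0$ by (7). Each quotient $(P_i(\alpha_i)-P_i(\mu))/(\alpha_i-\mu)$ is a polynomial in $\mu$ of degree less than $K$, with value $P_i'(\alpha_i)$ at $\mu=\alpha_i$. Hence

$$\operatorname{rank}\Big(X+\sum_{\lambda\in\Sigma}D_\lambda\Big)\le K.\tag{15}$$

Hypothesis (H1) does not bound $P'$. We show, however, that $\Sigma_0=\{\lambda\in\Sigma:\|P'(\lambda)\|>2\}$ has at most $5K$ elements. Assume that $\Sigma_0$ is nonempty, and consider the open gaps between its consecutive points. At most $2K-2$ of them contain a zero of the nonzero polynomial $\|P'\|^2-4$.

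On any other gap $(\lambda,\lambda')$ we have $\|P'\|>2$. At some point $s$ of such a gap, $P'(s)$ makes an angle greater than $\pi/3$ with $P'(\lambda)$. Otherwise the component of $P'$ in the direction of $P'(\lambda)$ would exceed $1$ throughout, contradicting $\|P(\lambda')-P(\lambda)\|\le\lambda'-\lambda$. For a standard Gaussian vector $g$, the polynomial $g^{\mathsf T}P'$ therefore changes sign in this gap with probability at least $1/3$. It has at most $K-1$ sign changes in all, so there are at most $3(K-1)$ such gaps. Thus $|\Sigma_0|\le5K$.

Let $D=\sum_{\lambda\in\Sigma\setminus\Sigma_0}D_\lambda$. Then $\|D\|_F\le2$, and (15) gives $\operatorname{rank}(X+D)\le\min\{N,6K\}\le6n$. By the triangle inequality for the sum of the $6n$ largest singular values,

$$\frac{|y^{\mathsf T}\Delta x|}\varepsilon\le\|X+D\|_*\le\sum_{k\le6n}s_k(X)+2\sqrt{6n}.\tag{16}$$

Put $\tau_0=n^{-1/2}$. For $\tau\le\tau_0$, we have $\log(1+s^2/\tau^2)\le\log(1+s^2/\tau_0^2)+2\log(\tau_0/\tau)$. Applying the scalar identity behind (3) to each singular value gives

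$$\pi\sum_{k\le6n}s_k(X)\le12n\tau_0+\tau_0\Phi_X(\tau_0)+\int_{\tau_0}^\infty\Phi_X(\tau)\,d\tau.$$

By (4), $\Phi_X(\tau_0)\lesssim n$. Also by (4), for any $L\in[1,n]$ the integral over $[\tau_0,L\tau_0]$ is at most $\sqrt n(\log L+5A)$. Therefore

$$\sum_{k\le6n}s_k(X)\le\frac1\pi\sqrt n\log L+O(\sqrt n)+\frac1\pi\int_{L/\sqrt n}^\infty\Phi_X(\tau)\,d\tau.\tag{17}$$

Take $L=n$. Since $\Phi_X(\tau)\le\|X\|_F^2/\tau^2\le n/\tau^2$, the last integral is at most $\sqrt n$. Together with (16), this proves the upper bound in (6). ∎

**Proof of the upper bounds in Corollary 4.** Let $E=\hat S-S$. Expanding the powers of $S+E$ shows that, up to $O(\varepsilon^2)$, entry $(i,j)$ of $V^{\mathsf T}(h_t(\hat S)-h_t(S))V$ is $[V^{\mathsf T}EV]_{ij}$ times the divided difference of $h_t$ at $\beta_i,\beta_j$. When $\beta_i=\beta_j$, the divided difference means the derivative.

Define $P$, $X$ and $D_\lambda$ as before, with $(V,\beta)$ in place of $(\hat V,\alpha)$, and put $D=\sum_\lambda D_\lambda$. The computation in Proposition 1 gives

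$$y^{\mathsf T}\Delta x=\langle X+D,V^{\mathsf T}EV\rangle+O(\varepsilon^2),$$

uniformly in the unit vectors $x,y$. Under (H2), Proposition 2 applies and $\|D\|_F\le1$. By (15), $\operatorname{rank}(X+D)\le n$. The bound on $\|X+D\|_*$ now follows from (17) with $L=n$, as above. Finally, entry $(i,j)$ of $X+D$ has modulus at most $|\xi_j|$, so $\|X+D\|_*\le\sqrt N\|X+D\|_F\le N$. ∎

**Proof of the upper bound in Theorem 5.** Take $F=P$ on $[-1,1]$, extended by constants. We first show that

$$\sum_{k\ge m}s_k(X)^2\lesssim1+\log(K/m)\qquad(1\le m\le K).\tag{18}$$

The inequalities of Bernstein and Markov [15, Chapter 4], applied to $v^{\mathsf T}P'$ for unit vectors $v$, give $\|P''(s)\|\le\min\{K/\sqrt{1-s^2},K^2\}$ on $[-1,1]$. For $\mu\in[-1,1]$, put

$$b=\sqrt{1-\mu^2},\qquad r(\mu)=b/K+1/K^2,\qquad I_\mu=\{s\in[-1,1]:|s-\mu|\le r(\mu)\}.$$

Then $\|P''\|\le9/r(\mu)$ on $I_\mu$. If $b\le8/K$, this follows from Markov's bound. If $b>8/K$, then $r(\mu)\le2b/K\le b^2/4$, so $1-s^2\ge b^2/2$ on $I_\mu$, and it follows from Bernstein's bound.

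For $\alpha_i\in I_\mu$, we have $|w_i(\mu)|\le|P_i'(\mu)|+\int_{I_\mu}|P_i''|$. By Minkowski's inequality, these coordinates of $w(\mu)$ have norm at most $19$. Applying Lemma 6 to the dyadic annuli outside $I_\mu$ gives, for every $d>0$,

$$\sum_{i:\,|\alpha_i-\mu|\le d}w_i(\mu)^2\lesssim1+\log_+\frac d{r(\mu)}.\tag{19}$$

With $d=2$, this proves (18) for $m=1$.

For $m\ge2$, let $q=m-1$ and cut $[-1,1]$ at the points $\cos(u\pi/q)$, $0\le u\le q$. Let $\mu,\mu'$ lie in one of the $q$ pieces, of length $d$. Since the sine is $1$-Lipschitz,

$$d\le\frac\pi q\Big(\sqrt{1-\mu^2}+\frac\pi q\Big)\le\pi^2(K/q)^2\,r(\mu),$$

and the same holds for $\mu'$. By (19), the coordinates with $|\alpha_i-\mu|\le2d$ contribute $O(1+\log(K/q))$ to $\|w(\mu)-w(\mu')\|^2$. By Lemma 6, those with $2^ld<|\alpha_i-\mu|\le2^{l+1}d$, where $l\ge1$, contribute at most $18^24^{-l}$. Replace each $w(\beta_j)$ by the value of $w$ at a fixed point of the piece containing $\beta_j$. This gives a matrix of rank less than $m$ with squared Frobenius error $O(1+\log(K/m))$, which proves (18).

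Now let $L$ be as in the theorem and $m=\lceil n/L\rceil$. If $L=n$, Theorem 3 already gives the result. Otherwise $L=1+\log(K/n)$, so $1+\log(K/m)\le2L$. By (18) and (13),

$$\sum_{k\ge m}s_k(X)^2\lesssim L,\qquad\sum_{k<m}s_k(X)\lesssim\sum_{k<m}\sqrt{\frac{L+\log(m/k)}k}\lesssim\sqrt{mL}\lesssim\sqrt n.$$

It follows that

$$\int_{L/\sqrt n}^\infty\Phi_X(\tau)\,d\tau\le\pi\sum_{k<m}s_k(X)+\frac{\sqrt n}L\sum_{k\ge m}s_k(X)^2\lesssim\sqrt n.$$

Since (H3) implies (H1), inequalities (16) and (17) finish the proof. ∎

## Appendix C. Lower Bounds on the Lipschitz Constant

A Hadamard matrix of order $2(q+1)$ exists for every odd prime $q$ [13]. By the prime number theorem with its classical error term [14, Chapter 18], the interval $[v-v/\log v,\,v]$ contains a prime for all large $v$. Hence, for every large $v$, there is a Hadamard matrix of even order $M$ with

$$v\big(1-O(1/\log v)\big)\le M\le v.\tag{20}$$

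**A family of examples.** Let $V$ be an $M\times M$ orthogonal matrix with entries $\pm M^{-1/2}$. After changing the signs of rows, we may assume that its last column is constant. Fix $0<\rho\le1/2$, an even $\ell\ge2$, and $m\ge1$ with $m\ell\le M$. Label the first $m\ell$ coordinates by pairs $(u,k)$ with $0\le u<m$ and $1\le k\le\ell$, and put

$$\theta_{(u,k)}=\rho^k/m,\qquad\lambda_{(u,k)}=u/m+\theta_{(u,k)},\qquad\xi_{(u,k)}=(m\ell)^{-1/2}.$$

On the remaining coordinates, put $\theta_j=\xi_j=0$ and choose any $\lambda_j\le0$. Write $\Lambda=\operatorname{diag}(\lambda)$ and $\Theta=\operatorname{diag}(\theta)$.

Let $T$ be the matrix of order $\ell/2$ with zero diagonal and off-diagonal entries $T_{ij}=1/(\pi(j-i))$. Hilbert's inequality states that $\|T\|\le1$. Thus

$$E=T\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

is symmetric, has zero diagonal, and satisfies $\|E\|\le1$. Define an antisymmetric matrix $\Omega$ by

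$$\Omega_{(u,k),(u,k')}=\frac{mE_{kk'}}{\rho^k-\rho^{k'}}\qquad(k\ne k'),$$

with all other entries zero. The commutator $[\Lambda,\Omega]$ is block diagonal, with $m$ copies of $E$ and a zero block. Bounding the row sums gives $\|\Omega\|\le m\ell\rho^{-\ell}$.

The symmetric matrices $S_\delta=Ve^{-\delta\Omega}\Lambda e^{\delta\Omega}V^{\mathsf T}$ all have the same spectrum, and $\|S_\delta-S_0\|\le\delta+O(\delta^2)$ as $\delta\downarrow0$. Take $x=V\xi$ and $y=M^{-1/2}\mathbf 1$. For any responses $h=(h_t)$,

$$\frac d{d\delta}\Big|_{\delta=0}y^{\mathsf T}H^{\rm nv}(S_\delta)x=\Psi(h):=M^{-1/2}\sum_te_t^{\mathsf T}V\,[h_t(\Lambda),\Omega]\,\xi.\tag{21}$$

The functional $\Psi$ depends only on the values of the responses on the spectrum. If the responses satisfy one of (H1)–(H3) with constant $C$, letting $\delta\downarrow0$ shows that the corresponding optimal constant is at least $\Psi(h)/C$.

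**Lemma 8 (Extremal responses).** *There are functions $f_t$ on $\{\lambda_j\}$, each Lipschitz with constant $C_\rho=(1+\rho)/(1-\rho)$, such that*

$$\Psi(f)\ge\sqrt{m\ell}\,\Big(\frac1\pi\log\ell-2\Big).$$

**Proof.** Choose signs $\zeta_j$ with $\zeta^{\mathsf T}\Theta\Omega\xi=\|\Theta\Omega\xi\|_1$, and put

$$f_t(\lambda_j)=\sqrt M\,V_{tj}\zeta_j\theta_j=\pm\theta_j.$$

Difference quotients between points with the same label $u$ are at most $C_\rho$ in modulus. Between different labels $u$, they are at most $2\rho/(1-\rho)$. Those involving a remaining coordinate are at most $1$. So each $f_t$ is $C_\rho$-Lipschitz.

The columns of $V$ are orthonormal and $\Omega$ has zero diagonal. Hence

$$\Psi(f)=\sum_{i\ne j}\sum_tV_{ti}\big(V_{ti}\zeta_i\theta_i-V_{tj}\zeta_j\theta_j\big)\Omega_{ij}\xi_j=\|\Theta\Omega\xi\|_1.$$

Each of the $m$ nonzero blocks of $\Theta\Omega$ has off-diagonal entries $E_{kk'}\rho^k/(\rho^k-\rho^{k'})$. These differ from the entries of the strictly upper triangular part $E^+$ of $E$ by at most $\frac2\pi2^{-|k-k'|}$. The total difference in each row is at most $4/\pi$.

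Let $\mathsf H_k$ be the $k$th harmonic number, with $\mathsf H_0=0$. The row sums of $E^+$ are $\mathsf H_k/\pi$ and $-\mathsf H_k/\pi$ for $0\le k<\ell/2$. Their mean absolute value is $(\mathsf H_{\ell/2}-1)/\pi$. Therefore

$$\|\Theta\Omega\xi\|_1\ge\sqrt{m\ell}\;\frac{\mathsf H_{\ell/2}-5}\pi\ge\sqrt{m\ell}\,\Big(\frac1\pi\log\ell-2\Big).\qquad∎$$

**Proof of the lower bound in Theorem 3.** By enlarging $A$, we may assume that $n$ is large. Choose $M$ by (20) with $v=n$, and take $m=1$, $\ell=M-2$ and $\rho=1/n$. Let the two remaining eigenvalues be $0$ and $-2M$, the latter belonging to the constant column of $V$.

Let $h_t$ be the Lagrange interpolant of $f_t$. Its degree is at most $M-1\le K$, and (H1) holds with $C=C_\rho=1+O(1/n)$. Since $\ell=n(1-O(1/\log n))$, Lemma 8 gives

$$\Psi(h)/C\ge\frac1\pi\sqrt n\log n-O(\sqrt n).$$

It remains to obtain Laplacians on $N$ nodes. The matrix $S_\delta$ is the sum of $-2\,\mathbf 1\mathbf 1^{\mathsf T}$ and a symmetric matrix of norm at most $1$ that annihilates $\mathbf 1$. So $S_\delta+2MI$ has zero row sums and negative off-diagonal entries, and is the Laplacian of a graph with positive weights. Use the responses $h_t(\lambda-2M)$, and add $N-M$ isolated nodes with zero taps and zero signal. Their eigenvalue $0$ is already in the spectrum, so neither (H1) nor the output difference is affected. ∎

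**Proof of the lower bound in Corollary 4.** Repeat the preceding proof with $n'$ in place of $n$. Take $h_t$ to be the Hermite interpolant with the values of $f_t$ and zero derivative at each of the $M$ eigenvalues. Its degree is at most $2M-1\le K$, it satisfies (H2), and $\Psi$ is unchanged. ∎

**Proof of the lower bound in Theorem 5.** By enlarging $A$, we may assume that $L$ is large. Then $n=N$, $L\le N$ and $Ne^{L-1}\le K$. Choose $M$ by (20) with $v=N$, and put

$$\rho=\frac1{\log L},\qquad\ell_0=\frac{L-1}{\log\log L}\le M,\qquad m=\lceil M/\ell_0\rceil.$$

Let $\ell$ be the largest even integer not exceeding $M/m$, and let the remaining eigenvalues be $0$. The spectrum lies in $[0,1]$, and

$$\ell_0/2-2\le\ell\le\ell_0,\qquad m\ell\ge M(1-4/\ell_0),\qquad\|\Omega\|\le N\rho^{-\ell_0}=Ne^{L-1}\le K.$$

Both $C_\rho$ and $N/(m\ell)$ equal $1+O(1/\log L)$. Lemma 8 therefore gives

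$$\Psi(f)/C_\rho\ge\frac{\sqrt N}\pi\big(\log L-\log\log\log L\big)-O(\sqrt N).\tag{22}$$

We now replace the $f_t$ by polynomials, using a standard Jackson-type kernel that preserves the Lipschitz constant. Extend $f_t$ piecewise linearly, with constant values beyond the extreme eigenvalues. Let $k$ be the largest odd integer with $4(k-1)\le K-1$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Let $\phi$ be the probability density on $[-2,2]$ proportional to $(\mathsf T_k(u/2)/u)^4$.

For odd $k$, we have $|\mathsf T_k(v)|=|\sin(k\arcsin v)|$. This is at most $\min\{1,k|v|\}$, and it is at least $2k|v|/\pi$ when $|v|\le1/k$. So the unnormalized kernel has mass of order $k^3$ and first absolute moment $O(k^2)$. It follows that $\int|u|\phi(u)\,du\lesssim1/K$.

The convolution $f_t*\phi$ is $C_\rho$-Lipschitz and is uniformly within $O(1/K)$ of $f_t$. For $s\in[-1,1]$, its derivative is $\int_0^1f_t'(u)\phi(s-u)\,du$, a polynomial in $s$ of degree less than $K$. Hence $f_t*\phi$ agrees on $[-1,1]$ with a polynomial $h_t$ of degree at most $K$, and (H3) holds with $C=C_\rho$. Finally, (21) gives

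$$|\Psi(h)-\Psi(f)|\le2\sqrt M\,\|\Omega\|\max_{t,j}|h_t(\lambda_j)-f_t(\lambda_j)|\lesssim\sqrt N.$$

Thus (22) also holds for $h$. Adding $N-M$ isolated nodes with zero taps and zero signal completes the proof. ∎
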